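# Near-Optimal Deployment Complexity of Value-Based Reinforcement Learning under Coverability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many policy deployments are needed for sample-efficient reinforcement learning with general value-function approximation. In tabular and linear MDPs with horizon $H$, about $H$ deployments suffice, whatever the size of the problem. We show that this fails under the standard assumptions of Bellman completeness and coverability. For a function class $\mathcal F$ and coverability coefficient $C$, an elimination algorithm finds an $\epsilon$-optimal policy with $O(\min\{CH/\epsilon,\log|\mathcal F|\})$ deployments and polynomially many episodes. Our main result is a lower bound that matches this up to a factor $(CH)^{o(1)}$ when $1/H\le\epsilon\le1/2$ and $H\ge C^{\Omega(1)}$. It holds with two actions, arbitrary randomized history-dependent policies, and $\exp((CH)^{o(1)})$ episodes per deployment. In particular, no polynomial in $H$ bounds the number of deployments, and constant coverability can already force $\widetilde\Omega(H^2)$ of them.

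## 1 Introduction

This paper considers reinforcement learning (RL) when collecting episodes is cheap but changing the policy is expensive. A recommender system or a vehicle fleet produces data continuously, while each new policy must be trained, audited and shipped. The number of *deployments*, or batches, is then a resource in its own right (Matsushima et al., 2021; Huang et al., 2022).

This resource is well understood for tabular and linear models. The learner explores one layer at a time and deploys a mixture of policies that covers everything reachable so far. About $H$ deployments are necessary and sufficient. The number of states or features affects only the size of each batch (Huang et al., 2022; Qiao et al., 2022; Qiao and Wang, 2023, 2024).

Large problems require nonlinear function approximation. A standard sufficient condition for polynomial sample complexity is a Bellman-complete value class together with bounded *coverability* (Xie et al., 2023). Coverability says that one distribution covers all policies at once, which suggests that layer-by-layer exploration should still work. To our knowledge, whether it does has remained open.

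**Question 1.1.** *How many deployments does sample-efficient RL need under Bellman completeness and coverability? Are $\mathrm{poly}(H)$ deployments enough?*

| Setting | Reference | Deployments or policy switches |
|---|---|---|
| Tabular MDPs and Markov games | Qiao et al. (2022); Qiao and Wang (2024) | $O(H)$ |
| Linear MDPs with reachability | Huang et al. (2022); Qiao and Wang (2023) | $O(H)$ |
| Eluder-type dimension $d$ | Xiong et al. (2023); Zhao et al. (2023) | $\widetilde O(dH)$ |
| Lower bound, arbitrary policies | Huang et al. (2022); Zhang et al. (2022) | $\widetilde\Omega(H)$ |
| Lower bound, discounted linear realizability | Johnson et al. (2024) | $\Omega(\log\log d)$ |
| **Completeness and coverability** | **Theorem 4.1** | $O(X)$ |
| **Lower bound, arbitrary policies** | **Theorem 4.2** | $X/(CH)^{o(1)}$ |

*Table 1. Here $X=\min\{CH/\epsilon,\log|\mathcal F|\}$. The last row refers to the regime of Corollary 4.3.*

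**Our contributions.**

- We adapt the scheme of Qiao and Wang (2024), which alternates elimination with a covering mixture of surviving policies, to a setting with no transition model. The resulting algorithm uses $O(X)$ deployments (Theorem 4.1).
- We prove that this is nearly optimal in $C$, $H$, $\epsilon$ and $\log|\mathcal F|$ simultaneously (Theorem 4.2). The second part of Question 1.1 therefore has a negative answer.
- We show that one hidden bit of state accounts for the gap to the tabular case. We also show that coverability cannot replace the eluder dimension in known switching-cost bounds (Section 5).

**Related work.** The closest lower bounds are those of Huang et al. (2022) and Johnson et al. (2024). Huang et al. prove $\Omega(dH)$ for linear MDPs when each deployment is one deterministic policy. Their bound drops to $\widetilde\Omega(H)$ once mixtures are allowed. Johnson et al. show that adaptivity must grow with the dimension under linear realizability, at a doubly logarithmic rate. Our bound allows mixtures, assumes completeness, and is nearly linear in $C$. Appendix A discusses further work and credits the techniques we borrow.

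## 2 Problem Setup

**Notations.** We write $[n]=\{1,\dots,n\}$ and set $0/0=0$. Logarithms are natural unless a base is shown. The symbols $\widetilde O$ and $\widetilde\Omega$ hide logarithmic factors, including logarithms of the batch size.

**Episodic MDPs.** An MDP has finite state layers $\mathcal X_1,\dots,\mathcal X_H$, a finite action set and a fixed initial state $x_1$. Rewards are nonnegative and sum to at most $1$ in each episode.

A *general policy* may be randomized and may depend on the history of the current episode. In particular, mixtures of policies are general policies. Let $J(\pi)$ be the expected return, $V^\star=\sup_\pi J(\pi)$, and $d_h^\pi(x,a)$ the probability of visiting $(x,a)$ at step $h$. A policy is $\epsilon$-optimal if $J(\pi)\ge V^\star-\epsilon$.

**Function approximation.** The learner is given a finite class $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_H$ of $[0,1]$-valued functions on state-action pairs. Put $f_{H+1}=0$ and
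$$(\mathcal T_hf_{h+1})(x,a)=\mathbb E\big[r_h+\max_{a'}f_{h+1}(x_{h+1},a')\mid x_h=x,\ a_h=a\big].$$
The class is *Bellman complete* if $\mathcal T_hf_{h+1}\in\mathcal F_h$ for all $f\in\mathcal F$ and all $h$. This implies $Q^\star\in\mathcal F$. Let $\pi_f$ be the greedy policy of $f$, and call $V_f=\max_af_1(x_1,a)$ its *claimed value*.

**Coverability.** Let $w_h(x,a)=\sup_\pi d_h^\pi(x,a)$. The coverability coefficient is $\max_h\sum_{x,a}w_h(x,a)$. It equals $\inf_\mu\sup_{\pi,h}\|d_h^\pi/\mu_h\|_\infty$, where each $\mu_h$ is a probability distribution (Xie et al., 2023).

A *$(C,H,\Lambda)$-instance* is an MDP of horizon $H$ and coverability at most $C$, together with a Bellman-complete class satisfying $\log|\mathcal F|\le\Lambda$. The learner knows the state and action spaces, $\mathcal F$, and these three parameters.

**Definition 2.1.** A learner uses *$R$ deployments of size $N$* if it proceeds in at most $R$ rounds. In each round it chooses a general policy from all earlier data and runs it for at most $N$ episodes. It observes the trajectories and the policy's random choices, and may end the round early. Finally, it outputs a general policy.

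Because rounds may end at data-dependent times, a lower bound on $R$ also applies to switching cost.

## 3 Main algorithm

Qiao and Wang (2024) maintain a version space and deploy one mixture of its members that covers *every* member. One batch then evaluates all survivors. They compute this mixture from a crude estimate of the transition kernel.

A value class supplies no such estimate. However, coverability implies that the *uniform* mixture covers *most* members (Lemma B.2), and this mixture can be formed without knowing the dynamics. We apply this observation to the functions whose claimed value reaches a threshold. All thresholds are tried in parallel.

**Algorithm 1 (Elimination with uniform mixtures).**

*Input:* accuracy $\epsilon$, number of deployments $R$, batch size $N$, confidence parameter $\iota$.

*Initialize:* $\mathcal F^1=\mathcal F$, $\mathcal V=\{0,\epsilon/4,2\epsilon/4,\dots\}\cap[0,1]$ and $g=|\mathcal V|$.

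For $t=1,\dots,R$:

1. **Design.** For $\lambda\in\mathcal V$, let $\mathcal G^t_\lambda=\{f\in\mathcal F^t:V_f\ge\lambda\}$. The policy $\pi^t_\lambda$ draws $f$ uniformly from $\mathcal G^t_\lambda$ and follows $\pi_f$. It is arbitrary if this set is empty.
2. **Exploration.** Deploy the uniform mixture of $\{\pi^t_\lambda\}_{\lambda\in\mathcal V}$ for $N$ episodes. Let $\widehat J^t_\lambda$ be $g/N$ times the total return of the episodes that drew $\lambda$.
3. **Elimination.** Summing over this batch, define
$$\mathcal L_h(f_h,f_{h+1})=\sum\big(f_h(x_h,a_h)-r_h-\max_af_{h+1}(x_{h+1},a)\big)^2.$$
Let $\mathcal F^{t+1}$ consist of those $f\in\mathcal F^t$ for which, at every $h$,
$$\mathcal L_h(f_h,f_{h+1})\le\min_{f'_h\in\mathcal F_h}\mathcal L_h(f'_h,f_{h+1})+20\iota.$$

*Output:* the policy $\pi^t_\lambda$ with the largest $\widehat J^t_\lambda$.

## 4 Main results

**Theorem 4.1 (Upper bound).** *Let $\epsilon,\delta\in(0,1)$ and set*
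$$R=2+\big\lfloor\min\{4CH/\epsilon,\Lambda\}\big\rfloor,\qquad\iota=\Lambda+\log\frac{12RH}{\epsilon\delta},\qquad N=\Big\lceil\frac{2^{18}CH^3R\,\iota}{\epsilon^4}\Big\rceil.$$
*On every $(C,H,\Lambda)$-instance, Algorithm 1 outputs an $\epsilon$-optimal policy with probability at least $1-\delta$.*

This can be far more than the $O(H)$ deployments of the tabular case. Our main theorem shows that the increase is unavoidable.

**Theorem 4.2 (Lower bound).** *Let $n,N\ge1$ be integers, $C\ge10\cdot2^n$ and $\epsilon\in(0,1/2]$. Define*
$$L=\lceil6\log_2(NCH)\rceil,\qquad\rho=C^{1/n}(8L^2)^{n+1},\qquad X=\min\Big\{\frac{CH}{\epsilon},\ CH^2,\ \Lambda\Big\}.$$
*Suppose $H\ge\rho$. For every learner that uses $R\le X/\rho^2-1$ deployments of size $N$, there is a two-action $(C,H,\Lambda)$-instance on which it outputs an $\epsilon$-optimal policy with probability at most $1/10$.*

Let $R^\star$ be the least number of deployments of size $N$ with which some learner succeeds with probability $2/3$ on all $(C,H,\Lambda)$-instances.

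**Corollary 4.3 (Deployment complexity).** *Fix $\gamma>0$. Let $CH\to\infty$ with $C\ge20$, $H\ge C^\gamma$ and $1/H\le\epsilon\le1/2$. Suppose that $\log N=(CH)^{o(1)}$ and that $N$ is at least the batch size in Theorem 4.1 for $\delta=1/3$. Then*
$$\frac{\min\{CH/\epsilon,\Lambda\}}{(CH)^{o(1)}}-1\ \le\ R^\star\ \le\ 4\min\{CH/\epsilon,\Lambda\}+2.$$

All three statements are proved in Appendix D.

**Dependence on coverability.** Take $\epsilon=1/2$, $\Lambda=2CH$ and $C=H^p$ for any fixed $p>0$. Every learner with polynomial sample complexity then needs $H^{p+1-o(1)}$ deployments. Hence no fixed polynomial in $H$ suffices.

**Dependence on accuracy.** The number of deployments can grow almost linearly in $1/\epsilon$, unlike in the tabular case. With $n=1$, $C=20$, $\epsilon=1/H$ and $\Lambda=20H^2$, Theorem 4.2 gives $\widetilde\Omega(H^2)$.

**Scope.** Some lower bound on $H$ is necessary. With two actions, one batch of $2^H\,\mathrm{poly}(\Lambda,1/\epsilon)$ uniformly random episodes evaluates all greedy policies by importance weighting.

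For $\epsilon<1/H$, our lower bound stops growing, and we do not claim that it is tight. Algorithm 1 enumerates $\mathcal F$, and we have not optimized its sample complexity.

## 5 Some discussions

### 5.1 The effect of one hidden bit

The hard instances are Block MDPs: each observation determines a latent state, through a decoder that the learner does not know. In the regime of Corollary 4.3, there are at most $(C/\epsilon)(CH)^{o(1)}$ latent states per layer (Lemma C.1). The learner can read the entire latent state except for one bit.

If that bit were revealed, the problem would be tabular. The reward-free algorithm of Qiao and Wang (2024) would then solve it with $H+2$ batches and polynomially many episodes. The hidden bit has no effect on $Q^\star$, or on any Bellman backup of $\mathcal F$. Yet it raises the number of deployments by a factor of $C/\epsilon$, up to subpolynomial terms, when $\Lambda\ge CH/\epsilon$.

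### 5.2 Application to switching cost

Take $\epsilon=1/H$ and $\Lambda=CH^2$, with $C\ge20$ and $H\ge C^\gamma$. Suppose an algorithm has expected regret at most $(CH\Lambda)^aK^{1-b}$ over $K$ episodes, for constants $a,b>0$.

Run it for $K=\lceil(4H(CH\Lambda)^a)^{1/b}\rceil$ episodes and output the uniform mixture of its policies. By Markov's inequality, this mixture is $(1/H)$-optimal with probability at least $3/4$. Theorem 4.2 therefore forces $CH^2/(CH)^{o(1)}$ policy switches in the worst case. Thus the $\widetilde O(dH)$ bounds in Table 1 become false if $d$ is replaced by $C$.

## 6 Proof overview

**Upper bound.** Fix the threshold just below $V^\star$. Whenever the corresponding mixture has low value, the learner makes two kinds of progress:

- Most surviving functions with bad greedy policies are covered by the mixture and are eliminated. This can happen $O(\Lambda)$ times.
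- The mixture newly covers state-action pairs of total weight $\Omega(\epsilon)$ under $w$. This can happen $O(CH/\epsilon)$ times.

**The obstacle to a lower bound.** The usual source of hardness is a combination lock, but here it faces two problems. If progress inside the lock is visible, the learner solves it layer by layer. If progress is hidden and leads to reward, then $Q^\star$ depends on hidden information, which a small value class cannot express.

**Locks that do not affect value.** We separate the reason for typing a password from the effect of typing it. The agent types passwords in a corridor. With small probability, an action is recorded on a visible *ticket*. The agent carries this ticket through a subproblem, and is then killed if the recorded bit was wrong. A near-optimal agent must therefore type correctly.

Meanwhile, one hidden bit records whether the whole password was correct. If it was, the agent faces a new password, whose tickets lead through a new subproblem. The optimal value is the same either way. Bellman backups therefore ignore the hidden bit, and completeness holds.

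**Recursion.** A password can be learned only by passing its subproblem, and that subproblem can be entered only by typing the previous password. So $D$ passwords multiply the required number of deployments by $D$. The $D$ subproblems occupy the same layers, so the horizon increases only additively.

A short series of corridors makes it nearly impossible to pass without learning all the passwords of some corridor. This series can then serve as the subproblem at the next level. After $n$ levels, both the delay and the coverability are about $D^n$, while the horizon is only $D\cdot L^{O(n)}$.

**Put everything together.** Repeating the construction in series contributes the factor $H$. One outer corridor contributes the factor $1/\epsilon$. It enters each of its subproblems with small probability, so it barely increases coverability.

## 7 Conclusion

We determined the deployment complexity of RL under Bellman completeness and coverability, up to subpolynomial factors, in the regime of Corollary 4.3. Elimination with a covering mixture remains nearly optimal, but it needs many more rounds when the mixture cannot be planned in a model. The regime $\epsilon\ll1/H$ remains open. So does the case of classes closed under policy-evaluation backups, which our construction does not address.

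## A Extended related work

**General function approximation.** Kong et al. (2021), Xiong et al. (2023) and Zhao et al. (2023) control switching cost through eluder-type dimensions, which can be large when coverability is small. He and Zhou (2026) study RL under coverability with privacy constraints and batched updates. Sun et al. (2019) separate model-based from model-free learning in sample complexity, by restricting how a model-free learner accesses states. Our learner sees the full state.

**Techniques in the upper bound.** The alternation of mixture design and elimination follows Qiao and Wang (2024), who build on Qiao et al. (2022) and Zhang et al. (2022). The squared-loss test is that of Jin et al. (2021), and identity (1) below is from Jiang et al. (2017). Lemma B.2 is a decoupling inequality in the spirit of T. Zhang (2022). Lemma B.3 is a halving argument (Littlestone, 1988). Lemma B.4 adapts the burn-in argument of Xie et al. (2023).

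**Techniques in the lower bound.** Combination locks are standard (Krishnamurthy et al., 2016). Hiding latent information in observations that never repeat appears in Sekhari et al. (2021), Foster et al. (2022) and Jia et al. (2024). The new ingredients are the ticket mechanism, which preserves completeness, and its recursive use.

## B Proof of lemmas regarding Algorithm 1

We use the parameters of Theorem 4.1. Write $d^f=d^{\pi_f}$ and $\Delta^f_h=f_h-\mathcal T_hf_{h+1}$. Completeness gives $|\Delta_h^f|\le1$. Telescoping along a trajectory of $\pi_f$ gives
$$V_f-J(\pi_f)=\sum_{h,x,a}d_h^f(x,a)\Delta_h^f(x,a).\tag{1}$$

Let $\lambda^\star$ be the largest grid point not exceeding $V^\star$. Abbreviate
$$\mathcal G^t=\mathcal G^t_{\lambda^\star},\qquad\pi^t=\pi^t_{\lambda^\star},\qquad d^t=d^{\pi^t},\qquad\eta=\frac{\epsilon^3}{512\,CH^3R}.$$

**Lemma B.1.** *With probability at least $1-\delta$, the following hold for every $t\le R$:*

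1. *$Q^\star\in\mathcal F^{t+1}$.*
2. *$\mathbb E_{d^t_h}[(\Delta_h^f)^2]\le\eta$ for all $f\in\mathcal F^{t+1}$ and all $h$.*
3. *$|\widehat J^t_\lambda-J(\pi^t_\lambda)|\le\epsilon/8$ for all $\lambda\in\mathcal V$.*

*Proof.* Condition on the earlier batches, so that the episodes of batch $t$ are i.i.d. Fix $h$, $f_h$ and $f_{h+1}$. Put $Y=r_h+\max_af_{h+1}(x_{h+1},a)\in[0,2]$ and
$$Z=(f_h(x_h,a_h)-Y)^2-(\mathcal T_hf_{h+1}(x_h,a_h)-Y)^2.$$
Then $s:=\mathbb EZ$ is the mean of $(\Delta_h^f)^2$ under the deployed mixture. Also $\mathbb EZ^2\le16s$ and $|Z-s|\le5$. By Lemma E.1, except with probability $2e^{-\iota}$,
$$\Big|\sum Z-Ns\Big|\le\sqrt{32Ns\iota}+4\iota\le Ns/2+20\iota.$$

Suppose this holds for all of the at most $H|\mathcal F|$ choices. Then $\sum Z\ge-20\iota$ for every choice. Taking $f_{h+1}=Q^\star_{h+1}$ shows that $Q^\star$ passes the test.

If $f$ passes the test, then $\sum Z\le20\iota$, because $\mathcal T_hf_{h+1}\in\mathcal F_h$. Hence $s\le80\iota/N$. The deployed mixture gives $\pi^t$ weight $1/g$, and $g\le5/\epsilon$. So the quantity in item 2 is at most $400\iota/(\epsilon N)\le\eta$.

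Each $\widehat J^t_\lambda$ is an unbiased average of variables in $[0,g]$. By Lemma E.2, its error is at most $g\sqrt{\iota/(2N)}\le\epsilon/8$, except with probability $2e^{-\iota}$. The total failure probability is at most $2R(H|\mathcal F|+g)e^{-\iota}\le\delta$. ∎

We work on this event for the rest of the section. Then $Q^\star\in\mathcal G^t$, and $d^t$ is the average of $d^f$ over $\mathcal G^t$.

**Lemma B.2 (Average coverage).** *Let $\Gamma_t(f)=\sum_{h,x,a}d_h^f(x,a)^2/d^t_h(x,a)$. The average of $\Gamma_t(f)$ over $f\in\mathcal G^t$ is at most $CH$.*

*Proof.* Bound one factor $d_h^f$ by $w_h$ and average the other. The result is at most $\sum_{h,x,a}w_h(x,a)\le CH$. ∎

Call round $t$ *poor* if $J(\pi^t)<\lambda^\star-\epsilon/2$.

**Lemma B.3.** *If all $R$ rounds are poor, then $R\le1+\Lambda$.*

*Proof.* Let $\mathcal B^t=\{f\in\mathcal G^t:J(\pi_f)<\lambda^\star-\epsilon/4\}$. Since $\lambda^\star-J(\pi_f)\le1$, a poor round has $|\mathcal B^t|>(\epsilon/4)|\mathcal G^t|$.

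For $f\in\mathcal B^{t+1}\subseteq\mathcal G^t$, identity (1), Cauchy–Schwarz and Lemma B.1 give
$$\epsilon/4<V_f-J(\pi_f)\le\sqrt{\Gamma_t(f)\,H\eta}.$$
By Lemma B.2 and Markov's inequality,
$$|\mathcal B^{t+1}|\le\frac{16CH^2\eta}{\epsilon^2}|\mathcal G^t|\le\frac{\epsilon}{32}|\mathcal G^t|\le\frac18|\mathcal B^t|.$$
Therefore $1\le|\mathcal B^R|\le8^{-(R-1)}|\mathcal F|$. ∎

**Lemma B.4.** *At most $4CH/\epsilon$ of the $R$ rounds are poor.*

*Proof.* Let $\alpha=\epsilon/(8CH)$. Call $(h,x,a)$ *covered before $t$* if $d^i_h(x,a)\ge\alpha w_h(x,a)$ for some $i<t$.

On covered triples, $d_h^f\le w_h\le\alpha^{-1}\sum_{i<t}d_h^i$. Every $f\in\mathcal G^t$ has passed all earlier tests. By Cauchy–Schwarz in each layer, the covered triples contribute at most $H\sqrt{R\eta/\alpha}=\epsilon/8$ to (1).

Now average (1) over $\mathcal G^t$ and use $|\Delta^f_h|\le1$. In a poor round, the uncovered triples must have total $d^t$-mass above $3\epsilon/8$. Those that are still uncovered before $t+1$ have $d^t$-mass at most $\alpha CH=\epsilon/8$.

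The newly covered triples therefore have $d^t$-mass, and hence $w$-mass, above $\epsilon/4$. Each triple becomes covered at most once, and the total $w$-mass is at most $CH$. ∎

## C Proof of lemmas regarding the hard instances

### C.1 Construction

The actions are $\{0,1\}$. The parameters are integers $L,D\ge2$, $n,m,U\ge1$ and $E\ge0$. Put $\bar E=\max\{E,1\}$.

**Modules.** A *module* of length $\ell$ is a controlled process with layers $0,\dots,\ell$. It has an absorbing *dead* state, and all other states are *live*. Layer $0$ has one live state, the *entrance*. Layer $\ell$ has one live state, the *exit*.

An episode *enters* or *passes* the module when it visits the entrance or the exit, respectively. The empty module has length $0$. Modules are placed *in series* by identifying each exit with the next entrance.

**Gates.** Let $M$ be a module of length $\ell$, and let $B\ge k\ge1$. The module $\mathrm{Gate}(B,k,M)$ contains passwords $\theta_0,\dots,\theta_{B-1}\in\{0,1\}^L$ and copies $M_0,\dots,M_{B-1}$ of $M$. Every copy of a module has its own passwords. Put
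$$W=(B+k)L,\qquad q=\frac1{2W}.$$
The gate has length $W+\ell+1$ and consists of three phases.

1. **Corridor ($W$ steps).** The agent starts *typing*, with counter $c=0$. Steps are grouped into blocks of $L$. Suppose it takes action $a$ at position $j$ of a block.
   - With probability $q$, it receives the *ticket* $(c,j,a)$ and stops typing.
   - Otherwise, if $j<L$, it continues typing.
   - Otherwise the block is complete. If its actions spell $\theta_c$, it *opens lock $c$* and the counter increases by one. If not, the block *fails*.

   The agent stops typing and becomes *free* as soon as $c=B$ or $k$ blocks have failed. In the first case we say that it *cracks* the gate. Typing ends within $B+k-1$ blocks, and the agent then waits until the corridor ends.

2. **Interior ($\ell$ steps).** An agent with ticket $(c,j,a)$ runs through $M_c$ while carrying the ticket. If it dies in $M_c$, it moves to the common dead state. A free agent waits.

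3. **Check (one step).** A free agent moves to the exit. A ticket holder that has passed $M_c$ moves to the exit if its ticket is *valid*, meaning $a=\theta_c[j]$, and dies otherwise. The ticket is then discarded.

A typing state consists of $c$ and one bit $y$. The position $j$ and the number of failed blocks are determined by $c$ and the layer. The bit is updated to $\mathbf 1\{a=\theta_c[1]\}$ when $j=1$, and to $y\cdot\mathbf 1\{a=\theta_c[j]\}$ when $j>1$. A completed block opens the lock exactly when the updated bit is $1$.

The bit is reset to $0$ after each block and when typing stops. It has no effect outside typing states. At most one gate is in a typing state at any time, so a single bit serves all gates.

**The latent MDP.** Let $S_0$ be the empty module. For $i\ge1$, the *tower* $S_i$ is a series of $8L^2$ copies of $\mathrm{Gate}(D,D,S_{i-1})$, which we call its *own* gates. The *chain* is a series of $m$ copies of $S_n$.

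The full module is $\mathrm{Gate}(E,1,\text{chain})$ if $E\ge1$, and the chain itself if $E=0$. We append waiting layers to obtain $H$ layers, numbered $1,\dots,H$. The reward is $1$ in the live state of layer $H$ and $0$ elsewhere. Let $\theta$ denote the collection of all passwords.

**Observations.** Write a latent state as $(z,y)$, where $z$ contains everything except the bit $y$. In particular, $z$ includes all carried tickets and identifies the gates that issued them.

Fix a function $\chi:[U]\to\{0,1\}$. At every layer after the first, the learner observes
$$x=(z,\ u,\ y\oplus\chi(u)),\qquad u\text{ fresh and uniform on }[U].$$
Given $\chi$, the observation determines $(z,y)$. The observations are therefore the states of an MDP $\mathcal M_{\theta,\chi}$. Its state space and rewards do not depend on $(\theta,\chi)$.

### C.2 The assumptions hold

Each copy of a gate occupies a fixed interval of steps. We call its passwords *active* during these steps.

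**Lemma C.1.**

1. *The length of $S_n$ is $\ell_n\le6DL(8L^2)^n$.*
2. *At most $2\bar ED^n$ passwords are active at any step.*
3. *Every $\mathcal M_{\theta,\chi}$ has coverability at most $10D^n$.*
4. *Each layer has at most $1+5\bar EL(5DL)^n$ reachable latent states.*

*Proof.* Item 1 follows from $\ell_0=0$ and $\ell_i=8L^2(2DL+1+\ell_{i-1})$.

For item 2, exactly one component of a series is active at each of its steps. So $S_i$ has at most $D+\dots+D^i$ active passwords. The full module has at most $\bar E(1+D+\dots+D^n)\le2\bar ED^n$.

For item 3, let $\omega(M)$ be the maximum, over layers and password values, of $\sum_s\sup_\pi\mathbb P^\pi(s)$. The sum is over the live latent states of the layer, starting from the entrance. Then $\omega(S_0)=1$, and $\omega$ of a series is at most the largest value among its components.

Consider $\mathrm{Gate}(B,k,M)$. A corridor layer has at most $2k$ typing states and one free state. There are $2BL$ tickets. Each can be issued at no more than $k$ steps, so it has probability at most $kq$ under any policy. These bounds sum to $Bk/(B+k)\le k$. Therefore
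$$\omega(\mathrm{Gate}(B,k,M))\le\max\Big\{3k+1,\ 1+\frac{Bk}{B+k}\,\omega(M)\Big\}.$$
Induction gives $\omega(S_i)\le4D^i$, so the full module has $\omega\le4D^n+1$. Including the dead state and both actions gives $2(4D^n+2)\le10D^n$.

For fixed $\chi$, a policy on observations is a randomized policy on latent states. The observations split each latent state's probability into $U$ equal parts, which leaves this sum unchanged.

For item 4, suppose $M$ has at most $s$ live states per layer. Then the gate has at most $2k+1+2BLs\le5BLs$. Induction completes the proof. ∎

For any password assignment $\theta$, let $V_h^\theta(x)$ be $1$ if $z$ is live and all its tickets are valid under $\theta$, and $0$ otherwise.

Suppose $z$ is typing position $j$ of password $p$, in a gate with ticket probability $q$. Then define
$$Q_h^\theta(x,a)=V_h^\theta(x)\big(1-q\,\mathbf 1\{a\ne\theta_p[j]\}\big).$$
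For all other states, let $Q_h^\theta(x,a)=V^\theta_h(x)$. In both cases $\max_aQ_h^\theta=V_h^\theta$. These functions depend on $x$ only through $z$. Let $\mathcal F_h=\{Q_h^\theta\}_\theta$, where $\theta$ ranges over all assignments.

**Lemma C.2.** *The class $\mathcal F$ is Bellman complete for every $\mathcal M_{\theta^\star,\chi}$, and $V^\star=1$. If the full module has length $\ell$, then $\log|\mathcal F|\le2\ell L\bar ED^n$.*

*Proof.* At layer $H$, every $Q_H^\theta$ equals the reward. For $h<H$ we compute $\mathbb E[V^\theta_{h+1}(x')\mid x,a]$ under $\theta^\star$. There are three cases.

- At a typing state, the ticket for action $a$ is added with probability $q$. Otherwise the agent stays live with the same tickets, whether or not a lock opens. The expectation is $Q_h^\theta(x,a)$ for both values of $y$.
- At a ticket check, the expectation is $1$ if the checked ticket is valid under $\theta^\star$ and all other tickets are valid under $\theta$. It is $0$ otherwise.
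- At any other state, neither the tickets nor liveness change, so the expectation is $V^\theta_h(x)$.

Let $\theta'$ agree with $\theta^\star$ on the gates whose check is at step $h$, and with $\theta$ elsewhere. At layer $h$, a password of such a gate affects $Q_h^{\theta'}$ only through the ticket being checked. Hence $\mathcal T_hQ_{h+1}^\theta=Q_h^{\theta'}\in\mathcal F_h$.

Taking $\theta=\theta^\star$ gives $Q^\star=Q^{\theta^\star}$, so $V^\star=1$. Finally, $Q_h^\theta$ depends only on the passwords active at step $h$. Lemma C.1 then bounds $\log|\mathcal F|$. ∎

### C.3 Passwords must be learned in order

**Lemma C.3.** *Fix $\theta$, $\chi$, a general policy, and a history ending at the entrance of $\mathrm{Gate}(B,k,M)$. The conditional probability of passing the gate without cracking it is at most $1-kq/2$.*

*Consequently, an episode passes a given tower without cracking any of its own gates with probability at most $e^{-L}$.*

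*Proof.* Condition also on the policy's random choices and on all indices $u$. The future ticket coins remain independent, and the run through the corridor in which no ticket is issued is now deterministic.

This ticket-free run occurs with probability at least $(1-q)^W\ge1/2$. Each of its typing steps is the step at which the actual run receives its ticket with probability at least $q/2$. These events are disjoint.

If the ticket-free run cracks the gate, the actual run cracks it with probability at least $1/2\ge kq/2$. Otherwise the ticket-free run contains $k$ failed blocks, and hence at least $k$ wrong bits. A ticket issued at a wrong bit is invalid and prevents passing. This proves the first claim.

The own gates of a tower have $kq/2=1/(8L)$. Applying the first claim to each in turn gives $(1-1/(8L))^{8L^2}\le e^{-L}$. ∎

Now draw $\theta$ and $\chi$ uniformly and independently. Consider a learner whose deployments each contain exactly $N$ episodes, with $T$ episodes in total.

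Password $c$ of a gate is *exposed* in a deployment if some episode of that deployment passes the copy $M_c$. It is *guessed* if lock $c$ is opened in some deployment although the password was not exposed in any earlier deployment.

**Lemma C.4.** *If there are $P$ passwords, the probability that some password is guessed is at most $(TH)^2/U+PTH\,2^{-L}$.*

*Proof.* Define an *ideal process* with the same latent dynamics, in which the third coordinate of every observation is a fresh fair bit. Draw all indices $u$ in advance. If they are distinct, each value $\chi(u)$ is used once, so the real and ideal processes have the same conditional law. A collision has probability at most $(TH)^2/U$. It thus suffices to analyze the ideal process.

Fix a password $p$. Fix all randomness other than $\theta_p$: the other passwords, the learner's coins, and the policy coins, ticket coins, indices and fair bits of every episode and step.

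Define a *reference process* with this same randomness, in which lock $p$ never opens and the check of a ticket for $p$ always kills. Its observations and actions do not depend on $\theta_p$.

Suppose $p$ is guessed in the ideal process, and let $t$ be the first deployment in which its lock opens. Before deployment $t$, password $p$ is neither opened nor exposed. The two processes therefore give identical observations before $t$, and deploy the same policy in round $t$.

Consider an episode of round $t$ that opens the lock. The policy has no memory across episodes, and the corridor precedes the check within an episode. So the two processes agree in this episode through the last action of the opening block. Thus $\theta_p$ is one of at most $TH$ blocks typed in the reference process. This has probability at most $TH\,2^{-L}$. A union bound over $p$ finishes the proof. ∎

Let $\mathcal E$ be the event that no password is guessed and no episode passes a tower without cracking one of its own gates. Say that an episode *reaches the target* if it cracks the outer gate (when $E\ge1$) or passes the chain (when $E=0$).

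**Lemma C.5.** *On $\mathcal E$, no episode in the first $\bar EmD^n$ deployments reaches the target.*

*Proof.* For a copy $M$ of a module, let $\mathrm{in}(M)$ and $\mathrm{out}(M)$ be the first deployments in which it is entered and passed. They are $\infty$ if this never happens. Say that $M$ has *delay* $r$ if $\mathrm{out}(M)\ge\mathrm{in}(M)+r$. Delays add in series.

Consider a gate $G$ whose $B$ submodules have delay $r$. Let $o_c$ be the first deployment in which lock $c$ opens, and put $o_{-1}=\mathrm{in}(G)$.

Entering $M_c$ requires counter $c$, so $\mathrm{in}(M_c)\ge o_{c-1}$. Since no password is guessed, $o_c\ge\mathrm{out}(M_c)+1$. Hence $o_c\ge o_{c-1}+r+1$, and $G$ is not cracked before deployment
$$\mathrm{in}(G)+B(r+1).\tag{2}$$

On $\mathcal E$, passing a tower requires cracking one of its own gates. By (2) and induction, every copy of $S_i$ has delay $r_i$, where $r_0=0$ and $r_i=D(r_{i-1}+1)$. In particular, $r_n\ge D^n$.

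Every copy of the chain therefore has delay $mD^n$. This proves the case $E=0$. For $E\ge1$, apply (2) once more to the outer gate. ∎

## D Proof of main theorems

### D.1 Proof of Theorem 4.1

Work on the event of Lemma B.1. Since $R>1+\min\{4CH/\epsilon,\Lambda\}$, Lemmas B.3 and B.4 show that some round $t$ is not poor. For this round,
$$J(\pi^t)\ge\lambda^\star-\epsilon/2\ge V^\star-3\epsilon/4.$$
By item 3 of Lemma B.1, the output has value at least $J(\pi^t)-\epsilon/4$. ∎

### D.2 Proof of Theorem 4.2

We have $L\ge5$, and therefore
$$\rho\ge32\cdot2^nL^4\ge640\cdot2^nL^2.\tag{3}$$
The hypothesis on $R$ implies $X\ge\rho^2$.

**Step 1: Choice of parameters.** Start from $(C',H',\epsilon')=(C,H,\max\{\epsilon,1/H\})$, for which $C'H'/\epsilon'\ge X$. Continuously raise $\epsilon'$ to $1/2$, then lower $H'$ to $\rho$, and then lower $C'$. Stop as soon as
$$C'H'/\epsilon'=X/L.$$
At that point $\rho\le H'\le H$ and $\epsilon'\ge\max\{\epsilon,1/H'\}$. We also have $10\cdot2^n\le C'\le C$. Indeed, if $C'$ was lowered, then $C'=X/(2L\rho)\ge\rho/(2L)$, and (3) applies. Set
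$$D=\big\lfloor(C'/10)^{1/n}\big\rfloor,\qquad m=\Big\lfloor\frac{H'}{2\ell_n}\Big\rfloor,\qquad E=\Big\lfloor\frac1{32L\epsilon'}\Big\rfloor.$$
Then $D\ge2$, and Lemma C.1 gives $\ell_n\le\rho/4$. Consequently
$$D^n\ge\frac{C'}{10\cdot2^n},\qquad m\ge\frac{H'}\rho,\qquad\frac1{64L\epsilon'}\le\bar E\le\frac1{\epsilon'}.$$
Together with (3), this yields
$$\bar EmD^n\ge\frac{X}{640\cdot2^nL^2\rho}\ge\frac X{\rho^2}\ge R+1.\tag{4}$$

**Step 2: The instances are admissible.** The full module has length at most
$$2EL+m\ell_n+1\le H'/16+H'/2+1\le H'-1,$$
so it fits in $H$ layers. Its coverability is at most $10D^n\le C$. By Lemma C.2, the class is Bellman complete and
$$\log|\mathcal F|\le2H'L\bar ED^n\le\frac{LC'H'}{5\epsilon'}\le\Lambda.$$
The number of passwords is $P\le2H'\bar ED^n\le CH^2$. There are at most $P$ copies of towers, since each has its own passwords.

**Step 3: The event $\mathcal E$ is likely.** Extend the learner to exactly $R$ deployments of exactly $N$ episodes, letting it ignore the extra data. Then run its output $\widehat\pi$ as deployment $R+1$. The total number of episodes is $T=(R+1)N\le NCH^2$.

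Choose $U\ge2^L(NCH^3)^2$. Lemmas C.3 and C.4 give
$$\mathbb P(\mathcal E^c)\le2^{-L}+PTH\,2^{-L}+PTe^{-L}\le3NC^2H^5\,2^{-L}\le\frac1{10H}.$$
The last step uses $2^L\ge(NCH)^6$ and $C\ge20$.

**Step 4: The output is suboptimal.** Let $\varphi$ be the conditional probability, given $(\theta,\chi,\widehat\pi)$, that an episode of $\widehat\pi$ reaches the target. By (4) and Lemma C.5, $\mathbb E\varphi\le\mathbb P(\mathcal E^c)$. So $\varphi\le1/H$ with probability at least $9/10$. Suppose this holds.

- If $E=0$, then $J(\widehat\pi)=\varphi<1/2\le1-\epsilon$.
- If $E\ge1$, the outer gate has $k=1$ and $q/2=1/(4(E+1)L)\ge4\epsilon'$. Lemma C.3 gives
$$J(\widehat\pi)\le1-4\epsilon'+\varphi\le1-3\epsilon'<1-\epsilon.$$

Since $V^\star=1$, the learner succeeds with probability at most $1/10$ on average over $(\theta,\chi)$. The same bound therefore holds for some fixed $(\theta,\chi)$. ∎

### D.3 Proof of Corollary 4.3

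The upper bound is Theorem 4.1. For the lower bound, take
$$n=\max\Big\{1,\Big\lfloor\sqrt{\log C/\log L}\Big\rfloor\Big\}.$$
If $n=1$, the condition $C\ge10\cdot2^n$ holds by assumption. If $n\ge2$, it follows from $C\ge L^{n^2}$. This choice gives
$$\log\rho=O\big(\sqrt{\log C\,\log L}+\log L\big).$$
Since $L=(CH)^{o(1)}$, we obtain $\rho=(CH)^{o(1)}$. Also $H\ge(CH)^{\gamma/(1+\gamma)}$, so eventually $H\ge\rho$. Finally, $\epsilon\ge1/H$ implies $X=\min\{CH/\epsilon,\Lambda\}$, and Theorem 4.2 applies. ∎

## E Technical lemmas

Let $Z_1,\dots,Z_N$ be i.i.d. with mean $\mu$, and let $\iota>0$.

**Lemma E.1 (Bernstein's inequality).** *If $\mathrm{Var}(Z_1)\le\sigma^2$ and $|Z_1-\mu|\le b$, then with probability at least $1-2e^{-\iota}$,*
$$\Big|\sum_iZ_i-N\mu\Big|\le\sqrt{2N\sigma^2\iota}+\tfrac23b\iota.$$

**Lemma E.2 (Hoeffding's inequality).** *If $Z_1\in[0,b]$, then with probability at least $1-2e^{-\iota}$,*
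$$\Big|\frac1N\sum_iZ_i-\mu\Big|\le b\sqrt{\frac{\iota}{2N}}.$$
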